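# The Exact Cost of Branch-and-Bound with Sum-of-Squares Relaxations in the Hard Phase of Constrained Integer Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ independent uniform integers from $\{1,\dots,M\}$ be split into two subsets whose cardinalities differ by $s$, where $s/n\to b\in[0,\sqrt2-1)$ and $n^{-1}\log_2M\to\kappa$. Borgs, Chayes, Mertens and Pittel found a curve $\kappa_c(b)$ above which, with high probability, no such partition is perfect. They asked whether their analysis of the linear relaxation leads to average-case complexity results. We answer this for $\kappa>\kappa_c(b)$ and for algorithms that branch on single variables, in any adaptive order, and discard subproblems by linear programming or by sum-of-squares relaxations of any degree. Each relaxation is charged its number of moment variables. With high probability, the least total cost of excluding a perfect partition is then $2^{(\kappa_c(b)+o(1))n}$. Linear programming attains this exponent, so no use of the hierarchy improves it. For $b=0$ we also find the whole trade-off between branching and degree: with degree $D\le n/2$, the smallest tree has $2^{n-2D+o(n)}$ leaves. Without branching, the degree needed is $n/2+o(n)$ for $b=0$, and we determine it within a factor $2/\sqrt3+o(1)$ for $0<b<\sqrt2-1$.

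## 1. Introduction

Random integer partitioning has a well understood phase transition, but much less is known about what the transition means for algorithms. One is given $n$ independent uniform integers from $\{1,\dots,M\}$ and divides them into two subsets. The *discrepancy* is the absolute difference of the two sums, and a partition is *perfect* if its discrepancy is at most one. Mertens [20] predicted that perfect partitions disappear when $\kappa=n^{-1}\log_2M$ passes $1$. Borgs, Chayes and Pittel [4] proved this.

Borgs, Chayes, Mertens and Pittel [3] prescribed in addition the *bias* $s=bn$, the difference of the two cardinalities. For $b>b_c=\sqrt2-1$ they showed that the linear relaxation solves the problem with high probability (w.h.p.). For $b<b_c$ the relaxation has value zero and $2^{(\kappa_c(b)+o(1))n}$ basis solutions, where $\kappa_c$ is an explicit function with $\kappa_c(0)=1$. In the *hard phase*, $b<b_c$ and $\kappa>\kappa_c(b)$, there is nevertheless no perfect partition w.h.p. Their list of open problems ends by asking whether these facts about the linear program yield average-case complexity results for some class of algorithms [3, Section 9.1].

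There are two standard ways to strengthen a linear relaxation. One can branch on variables, or one can climb the sum-of-squares hierarchy of Lasserre [17] and Parrilo [21]. We first recall what is known about each.

For branching with linear bounds, Jeroslow [12] gave an exponential lower bound for an equation with equal weights. Chvátal [5] proved a lower bound $2^{n/10}$ for random knapsack problems with exponentially large weights, in a model that also allows dynamic programming and simple divisibility tests. Tural [23] obtained $2^{n^{1-\varepsilon}}$ for ordinary branch-and-bound on almost all subset sum problems with large weights. These results do not identify the exponent.

For sums of squares, Grigoriev [9] and Laurent [18] proved linear degree lower bounds for unit weights. Later proofs and refinements [15, 16, 19, 22] also concern symmetric instances. For arbitrary nonzero weights, Impagliazzo, Pudlák and Sgall [11] proved a linear degree bound in the polynomial calculus, which does not use positivity. Bounds for a hierarchy do not by themselves limit branching; see Cornuéjols and Dubey [6] for problems where branching is exponentially more efficient than Sherali–Adams relaxations. A separate line of work [7, 24] studies the difficulty of *finding* good partitions. Our concern is the cost of proving that no perfect partition exists.

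In this paper we allow branching and the hierarchy to be combined freely. The algorithm may choose each branching variable with full knowledge of the instance, and may use a different degree in each subproblem. We prove that, throughout the hard phase, the least possible total size of the relaxations is $2^{(\kappa_c(b)+o(1))n}$ w.h.p. Plain linear programming, with any branching order, already achieves this. So the curve $\kappa_c$ of [3] is the exact complexity exponent of this class of algorithms. We are not aware of an earlier determination of this exponent even for linear bounds. The statement is specific to the class: meet-in-the-middle algorithms [10], for example, lie outside it.

The main step is a degree lower bound with the best possible constant, valid in all subproblems at once. If a subproblem has an approximate fractional solution at $\ell_1$-distance $\Phi$ from the nearest $0/1$ vector, then its relaxation is feasible up to degree $\Phi-o(n)$. The constant matters here. A bound $c\Phi$ with $c<1$ would lose an exponential factor in our estimate of the cost.

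Section 2 states the results, and Section 3 collects preliminaries and describes the strategy. Section 4 constructs solutions of the relaxations, and Section 5 gives two algebraic refutations. Section 6 proves the theorems on branching, and Section 7 treats the hierarchy without branching. Section 8 lists open problems.

## 2. Statement of Main Results

Let $X_1,\dots,X_n$ be independent and uniform on $\{1,\dots,M\}$, and put $U_j=X_j/M$. For $0\le b<b_c$, the equations
$$\int_0^1u\tanh(\zeta u+\eta)\,du=0,\qquad \int_0^1\tanh(\zeta u+\eta)\,du=-b \tag{2.1}$$
have a unique solution $(\zeta,\eta)$ [3, Theorem 1]. It is $(0,0)$ when $b=0$. Define
$$\kappa_c(b)=\frac1{\log2}\Big(b\eta+\int_0^1\log\big(2\cosh(\zeta u+\eta)\big)\,du\Big).$$

**Standing assumptions.** Throughout, $s\ge0$, $s\equiv n \pmod 2$, and
$$s/n\to b\in[0,b_c),\qquad n^{-1}\log_2M\to\kappa\in(\kappa_c(b),\infty).$$
By [3, Theorem 3], w.h.p. there is then no perfect partition of bias $s$. Our proofs use no other result of [3].

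Fix $\ell\in\{-1,0,1\}$, and put $k=(n+s)/2$ and $t=(\ell+\sum_jX_j)/2$. The partitions with bias $s$ and signed discrepancy $\ell$ are the solutions $x\in\{0,1\}^n$ of
$$\sum_jx_j=k,\qquad\sum_jX_jx_j=t. \tag{2.2}$$

Let $V_i$ be the space of real functions of degree at most $i$ on a Boolean cube, with $V_{-1}=\{0\}$. Let $D=2r\ge2$. A *pseudo-expectation of degree $D$* for a system of affine equations is a linear functional $\tilde{\mathbb E}$ on $V_D$ such that
$$\tilde{\mathbb E}[1]=1,\qquad \tilde{\mathbb E}[f^2]\ge0\quad(f\in V_r),\qquad \tilde{\mathbb E}[Ag]=0\quad(g\in V_{D-1}),$$
the last condition holding for each equation $A=0$. Its existence is a semidefinite feasibility problem.

A *subcube* $C$ is obtained by fixing some variables. The others form its *free set* $F(C)$. We call $C$ *$D$-feasible* if (2.2), with the fixed values substituted, has a pseudo-expectation of degree $D$. We call it *$0$-feasible* if the substituted system has a solution in $[0,1]^{F(C)}$. Degrees $D$ are always even. Feasibility in one degree implies feasibility in all smaller degrees; for degree $0$, take the vector $(\tilde{\mathbb E}[x_j])_j$.

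A *certificate* is a binary decision tree that queries single variables, together with a degree $D_C\ge0$ for each leaf $C$ such that $C$ is not $D_C$-feasible. Its *cost* is the total number of moment variables at its leaves:
$$\sum_{\text{leaves }C}B(|F(C)|,D_C),\qquad B(f,D)=\sum_{i\le D}\binom fi .$$
Thus a linear program costs $1$, and all work at internal nodes is free. We write

- $\mathcal C_n$ for the least cost of a certificate;
- $T_n(D)$ for the least number of leaves of a certificate whose degrees are all at most $D$;
- $D_n$ for the least $D$ such that the whole cube is not $D$-feasible.

**Theorem 1.** *Under the standing assumptions, w.h.p.*
$$\mathcal C_n=2^{(\kappa_c(b)+o(1))n}.$$
*The upper bound is attained by linear programming with any branching rule.*

**Remark 2.1.** The lower bound also applies to optimization. If a subcube is $D$-feasible with $\ell=0$, its relaxed discrepancy is zero, so it cannot be discarded by comparison with an actual partition. Hence every branch-and-bound proof of optimality that uses these relaxations is a certificate.

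The next theorem measures how much branching a given degree can save. Let $H$ be the binary entropy in bits, and put
$$q=\frac1{1+e^{2\max(|\eta|,|\zeta+\eta|)}},\qquad\gamma_1=\frac{H(q)}q,\qquad\gamma_2=-\log_2(1-q).$$

**Theorem 2.** *Under the standing assumptions, the following hold w.h.p., uniformly in $D\ge0$.*

1. *If $b=0$, then $\log_2T_n(D)=\max(n-2D,0)+o(n)$.*
2. *For every $b\in[0,b_c)$,*
$$\kappa_c(b)n-\gamma_1D-o(n)\le\log_2T_n(D)\le\max\big(\kappa_c(b)n-\gamma_2D,\,0\big)+o(n).$$

In particular, the number of leaves has exponent $\kappa_c(b)$ if and only if $D=o(n)$.

**Theorem 3.** *Let $\theta(b)=\frac12\sqrt{2-(1+b)^2}$. Under the standing assumptions, w.h.p.*
$$\theta(b)-o(1)\le\frac{D_n}n\le\min\Big\{\frac{1+b}2,\ \frac2{\sqrt3}\,\theta(b)\Big\}+o(1).$$
*In particular, $D_n=n/2+o(n)$ when $b=0$.*

**Remark 2.2.** For $b>0$ these bounds do not meet. Their ratio is at most $2/\sqrt3<1.155$, and both vanish like $\sqrt{b_c-b}$ as $b\to b_c$.

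All three lower bounds come from our last theorem. For $y\in[0,1]^n$ define
$$\Phi(y)=\sum_j\min(y_j,1-y_j),\qquad \operatorname{err}(y)=\max\Big\{\Big|\sum_jy_j-k\Big|,\ \Big|\sum_jU_jy_j-\frac tM\Big|\Big\}.$$

**Theorem 4.** *For every $\varepsilon>0$ there is $\varepsilon'>0$ such that, under the standing assumptions, the following holds w.h.p. for all subcubes $C$ simultaneously. If $y\in[0,1]^n$ agrees with the fixed values of $C$ and $\operatorname{err}(y)\le\varepsilon'n$, then $C$ is $D$-feasible whenever $0\le D\le\Phi(y)-\varepsilon n$.*

**Remark 2.3.** The coefficient of $\Phi(y)$ cannot be increased. To see this, take $s=0$ and $y=(\frac12,\dots,\frac12)$, and use Theorem 3.

## 3. Preliminaries and Outline of Proof Strategy

### 3.1 Typical weights and the tilted measure

Let $U_{(1)}\le\dots\le U_{(n)}$ be the ordered weights. Since $M\to\infty$, the Glivenko–Cantelli theorem gives a sequence $\varepsilon_n\to0$ such that w.h.p.
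$$\max_j|U_{(j)}-j/n|\le\varepsilon_n. \tag{3.1}$$
From now on we assume that (3.1) holds and that (2.2) has no Boolean solution. Except in Section 6.3, we use no further randomness of the weights. All error terms are uniform over subcubes and certificates.

We use the product measure introduced in [3]. Under this measure $Q$, the $x_j$ are independent, with
$$p_j=Q(x_j=1)=\frac{e^{-(\zeta U_j+\eta)}}{2\cosh(\zeta U_j+\eta)}\in[q,1-q].$$
Since $2p_j-1=-\tanh(\zeta U_j+\eta)$, equations (2.1) and (3.1) give
$$\operatorname{err}(p)=o(n). \tag{3.2}$$
For $z\in[0,1]$ put
$$h_j(z)=-z\log_2p_j-(1-z)\log_2(1-p_j)=\frac{\log(2\cosh(\zeta U_j+\eta))+(\zeta U_j+\eta)(2z-1)}{\log 2}.$$
Then $h_j(p_j)=H(p_j)$, and $h_j(z)\ge\gamma_2$ for all $z$.

Suppose that $y\in[0,1]^n$ agrees with the fixed values of $C$. Then $-\log_2Q(C)=\sum_{j\notin F(C)}h_j(y_j)$. Sum the second expression for $h_j(y_j)$ over all $j$, using (3.1), $2k-n=s$ and $2t/M-\sum_jU_j=\ell/M$. The result is
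$$-\log_2Q(C)=\kappa_c(b)n-\sum_{j\in F(C)}h_j(y_j)+O(\operatorname{err}(y))+o(n). \tag{3.3}$$

### 3.2 Polynomials on the cube

On $\{0,1\}^N$ write $|x|=\sum_jx_j$ and $x^S=\prod_{j\in S}x_j$. The set $\{x:|x|=i\}$ is *layer $i$*. Let $\mathcal H_i$ be the span of the $x^S$ with $|S|=i$, and define
$$Rx^S=\sum_{j\notin S}x^{S\cup\{j\}}.$$
Declare the monomials orthonormal. A direct count gives $R^*R-RR^*=(N-2i)\,\mathrm{Id}$ on $\mathcal H_i$. This yields the classical fact [8] that
$$R:\mathcal H_i\to\mathcal H_{i+1}\ \text{ is injective if }i<N/2,\ \text{ and onto if }i+1>N/2. \tag{3.4}$$

If $g$ has degree $i$ and leading part $g_i\in\mathcal H_i$, then the part of $(|x|-k)g$ in $\mathcal H_{i+1}$ is $Rg_i$. For an affine function $A=a\cdot x-\tau$ with all $a_j\ne0$, the same holds with $R$ conjugated by the diagonal map $x^S\mapsto(\prod_{j\in S}a_j)x^S$. Hence, as observed in [11],
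$$\deg(Ag)=\deg g+1\qquad\text{if }g\ne0\text{ and }\deg g<N/2. \tag{3.5}$$

### 3.3 Strategy

Follow a $Q$-random point down a certificate. At the leaf $C$ that it reaches, its conditional mean is usually an approximate fractional solution. Theorem 4 then forces $D_C$ to be at least about $\sum_{j\in F(C)}\min(p_j,1-p_j)$. At that degree, the number of moment variables is at least $2^{\sum_{j\in F(C)}H(p_j)-o(n)}$. By (3.3), this is the same factor by which $Q(C)$ exceeds $2^{-\kappa_c(b)n}$. Summing over leaves gives Theorem 1.

To prove Theorem 4, we match free variables into pairs whose weight differences are nearly equal, and give opposite values to the members of each pair. The cardinality equation then holds identically, and one equation with nearly equal weights remains. Its weights are not exactly equal, so we need a version of Grigoriev's theorem that does not assume symmetry.

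## 4. Construction of Pseudo-Expectations

### 4.1 One equation

We construct a signed measure whose negative part can be removed by interpolation. Signed combinations of point evaluations were used to study sums of squares by Blekherman [2]. Controlling the signature of a quadratic form through a space of multiples is familiar from Khovanskii [14].

**Lemma 4.1.** *Let $N\ge2r\ge0$. Let $I\subset\{0,\dots,N\}$ be a set of $r$ integers on which $\min(i,N-i)$ takes each of the values $0,\dots,r-1$. Then every function on the layers in $I$ is the restriction of an element of $V_{r-1}$.*

*Proof.* These layers have $\sum_{i<r}\binom Ni=\dim V_{r-1}$ points. So it suffices to show that any $f\in V_{r-1}$ vanishing on them is zero. We use induction on $r$, the case $r=0$ being trivial.

The function $f(1,0,\cdot)-f(0,1,\cdot)$ on $\{0,1\}^{N-2}$ has degree at most $r-2$. It vanishes on the layers $i-1$ with $i\in I$ and $0<i<N$. These satisfy the hypothesis for $(N-2,r-1)$, so the function is zero. The same holds for every pair of coordinates, so $f$ is symmetric. It is therefore a polynomial in $|x|$ of degree at most $r-1$ with $r$ roots, and $f=0$. ∎

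**Lemma 4.2.** *Let $a_1,\dots,a_N>0$ and $1\le r\le N$. Suppose that the sum of the $r$ largest $a_j$ is less than $\min(\tau,\sum_ja_j-\tau)$. Then the equation $a\cdot x=\tau$ has a pseudo-expectation of degree $2r$.*

*Proof.* The hypothesis implies $N>2r$. It also implies that $A=a\cdot x-\tau$ is negative on the layers $i\le r$ and positive on the layers $i\ge N-r$. Put
$$\Lambda=\{0,\dots,r\}\cup\{N-r+1,\dots,N\},\qquad w_i=\frac{(-1)^{r+1}}{\prod_{j\in\Lambda\setminus\{i\}}(i-j)}\quad(i\in\Lambda).$$
Define
$$\mu(x)=\frac{w_{|x|}}{\binom N{|x|}A(x)}\quad(|x|\in\Lambda),\qquad \mathcal L[f]=\sum_{|x|\in\Lambda}\mu(x)f(x).$$

For $g\in V_{2r-1}$, the average of $g$ over layer $i$ is a polynomial in $i$ of degree at most $2r-1$. Up to sign, $\mathcal L[Ag]$ is the divided difference of this polynomial at the $2r+1$ points of $\Lambda$. Therefore
$$\mathcal L[Ag]=0\qquad(g\in V_{2r-1}). \tag{4.1}$$

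The sign of $\mu$ is $(-1)^j$ on layer $r-j$ for $0\le j\le r$. It is $(-1)^j$ on layer $N-r+1+j$ for $0\le j\le r-1$. On the negative layers, $\min(i,N-i)$ thus takes the values $r-1,r-3,\dots$ in the lower group and $r-2,r-4,\dots$ in the upper group. So Lemma 4.1 applies to the negative layers.

Given $f\in V_r$, choose $g\in V_{r-1}$ equal to $f/A$ on those layers. We have $f^2-(f-Ag)^2=A(2fg-Ag^2)$ and $2fg-Ag^2\in V_{2r-1}$. By (4.1),
$$\mathcal L[f^2]=\mathcal L[(f-Ag)^2]\ge0,$$
because $f-Ag$ vanishes wherever $\mu$ is negative.

Finally take $f=1$. If $\mathcal L[1]=0$, then $1-Ag$ vanishes on all the layers $0,\dots,r$. Since its degree is at most $r$, it is zero. This contradicts (3.5). Hence $\mathcal L[1]>0$, and $\mathcal L/\mathcal L[1]$ is the required pseudo-expectation. ∎

### 4.2 Proof of Theorem 4

Choose an even integer $K\ge4$ and an integer $J\ge1$ with $11/K+J^{-1/2}\le\varepsilon$. Put
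$$\varepsilon'=\tfrac14K^{-J},\qquad\Delta=\varepsilon'n+K^J.$$
Let $C$, $y$ and $D$ be as in the theorem, and write $v_j=\min(y_j,1-y_j)$. Note that $v_j=0$ for fixed variables. Below, $n$ is large in a way that does not depend on $C$, $y$ or $D$.

*Step 1: choice of a scale.* The free set may be very irregular. The standard energy-increment argument finds a scale on which the $v_j$ are nearly evenly spread.

The *cells of generation $i$* are the intervals $((a-1)K^{-i},aK^{-i}]$ for $1\le a\le K^i$. For a cell $I$ let $v(I)=\sum_{j:U_j\in I}v_j$. Let $\varphi_i$ be the function on $(0,1]$ that equals $v(I)/(n|I|)$ on each cell $I$ of generation $i$.

By (3.1), a cell $I$ of generation at most $J$ contains at most $2n|I|$ weights. So $0\le\varphi_i\le1$ for $i\le J$. The $\varphi_i$ form a martingale under Lebesgue measure, whence $\sum_{i<J}\|\varphi_{i+1}-\varphi_i\|_2^2\le1$. We can therefore fix $i<J$ with
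$$\|\varphi_{i+1}-\varphi_i\|_1\le J^{-1/2}.$$

Call the cells of generation $i+1$ *small*. Their width is $w=K^{-i-1}\ge K^{-J}$. Inside each cell of generation $i$, couple the $a$-th small cell with the $(a+K/2)$-th, for $1\le a\le K/2$. Since $\varphi_i$ takes the same value on coupled cells,
$$\sum_{\text{couples }(I,I')}|v(I)-v(I')|\le nJ^{-1/2}. \tag{4.2}$$

*Step 2: pairing.* For a small cell $I$, let $f_I$ be the number of free variables with $U_j\in I$, and let $\pi_I$ be the sum of their $y_j$. For a couple $(I,I')$ put $m=\lfloor\min(v(I),v(I'))\rfloor$. Then $m\le\pi_I\le f_I-m$, and likewise for $I'$.

Choose $2m$ free variables in $I$ and $2m$ in $I'$, and match them across the two cells. Of the other $f_I-2m$ free variables in $I$, set $\lfloor\pi_I\rfloor-m$ to one and the rest to zero. Do the same in $I'$. By (4.2), the total number of pairs is at least
$$\Phi(y)-nJ^{-1/2}-K^J.$$

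Let $y'$ be the resulting vector, with value $\frac12$ on all matched variables. Its coordinate sum is an integer. In a small cell $I$, the sums of $y'_j$ and of $y_j$ differ by less than one. Consequently the sums of $U_jy'_j$ and of $U_jy_j$ differ by at most $1+wf_I$. Thus
$$\Big|\sum_jy'_j-k\Big|\le\Delta,\qquad\Big|\sum_jU_jy'_j-\frac tM\Big|\le\Delta+wn.$$

*Step 3: correcting the cardinality.* Setting both members of a pair to one, or both to zero, changes the coordinate sum by $+1$ or $-1$. It changes the weighted sum by at most one. Doing this to at most $\Delta$ pairs, we obtain a vector $y''$ with
$$\sum_jy''_j=k,\qquad\Big|\sum_jU_jy''_j-\frac tM\Big|\le2\Delta+wn\le2wn. \tag{4.3}$$
There are enough pairs for this. Indeed $K^J+\Delta\le n/K$, so the number $N\le n/2$ of pairs that remain satisfies
$$N\ge\Phi(y)-nJ^{-1/2}-\frac nK\ge D+\frac{10n}K. \tag{4.4}$$

*Step 4: the remaining equation.* In the $\nu$-th remaining pair, substitute a new Boolean variable $z_\nu$ for the heavier member and $1-z_\nu$ for the lighter one. Give all other variables their values in $y''$. By (4.3), the first equation of (2.2) holds identically. The second, divided by $M$, becomes $a\cdot z=\tau$, where
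$$\Big(\frac K2-1\Big)w\le a_\nu\le\Big(\frac K2+1\Big)w,\qquad\Big|\tau-\frac12\sum_\nu a_\nu\Big|\le2wn.$$
The $D/2$ largest $a_\nu$ sum to at most $D(K+2)w/4$, while
$$\min\Big(\tau,\sum_\nu a_\nu-\tau\Big)\ge\frac w4\big(N(K-2)-8n\big).$$
By (4.4), $(N-D)(K+2)>10n\ge4N+8n$. Equivalently, $D(K+2)<N(K-2)-8n$.

If $D\ge2$, Lemma 4.2 now gives a pseudo-expectation of degree $D$ in the variables $z$. Our substitution is multiplicative and does not increase degrees, so composing with it shows that $C$ is $D$-feasible. If $D=0$, then $0<\tau<\sum_\nu a_\nu$, which gives a fractional solution. ∎

## 5. Two Algebraic Refutations

An identity
$$1=(|x|-k)g_1+(a\cdot x-\tau)g_2\qquad\text{on }\{0,1\}^N \tag{5.1}$$
with $g_1,g_2\in V_{D-1}$ rules out a pseudo-expectation of degree $D$ for the two equations. The first lemma below applies to every instance. The second has smaller degree when $k$ is far from $N/2$, but allows exceptional values of $\tau$.

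**Lemma 5.1.** *Let $k\in\{0,\dots,N\}$ and $u=\max(k,N-k)$. If $A=a\cdot x-\tau$ has no zero on layer $k$, then (5.1) holds with $g_1,g_2\in V_u$.*

*Proof.* On layer $k$, the monomials of degree $k$ are the indicators of single points. So every function on this layer extends to an element of $V_u$. Choose $g_2\in V_u$ equal to $1/A$ there. Then $1-Ag_2$ lies in
$$\mathcal Z=\{f\in V_{u+1}:f=0\text{ on layer }k\},\qquad\dim\mathcal Z=\dim V_{u+1}-\binom Nu.$$
It remains to show that multiplication by $|x|-k$ maps $V_u$ onto $\mathcal Z$.

Let $g\ne0$ be in the kernel of this map. Then $g$ is supported on layer $k$. Pick $y$ with $g(y)\ne0$. On each of the subcubes $\{x\ge y\}$ and $\{x\le y\}$, the function $g$ is a nonzero multiple of the indicator of $y$. These subcubes have dimensions $N-k$ and $k$, so $\deg g=u$. Moreover, the leading part $g_u$ satisfies $Rg_u=0$.

Thus $g\mapsto g_u$ embeds the kernel in that of $R$ on $\mathcal H_u$. By (3.4), the latter has dimension $\binom Nu-\binom N{u+1}$. The image therefore has dimension at least
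$$\dim V_u-\binom Nu+\binom N{u+1}=\dim\mathcal Z.\qquad∎$$

**Lemma 5.2.** *Fix $k\in\mathbb R$ and $a\in\mathbb R^N$. For all but at most $2^N+1$ real values of $\tau$, (5.1) holds with $g_1,g_2\in V_{\lfloor N/2\rfloor}$.*

*Proof.* Put $e=\lfloor N/2\rfloor$. For $z\in\mathbb R$ consider the linear map
$$V_e\times V_e\to V_{e+1},\qquad(g_1,g_2)\mapsto(|x|-k)g_1+(1-z\,a\cdot x)g_2.$$
By (3.4), it is onto when $z=0$. So some minor of order $\dim V_{e+1}\le2^N$ is a nonzero polynomial in $z$, of degree at most $2^N$. If $\tau\neq0$ and $z=1/\tau$ is not a root of this polynomial, then $1$ is in the image. Rescaling $g_2$ gives (5.1). ∎

## 6. The Size and Cost of Certificates

In this section we prove Theorems 1 and 2.

### 6.1 Lower bounds

Fix $\varepsilon\in(0,1/4)$ and a certificate. Its leaves partition the cube. For a leaf $C$, let $y^C=\mathbb E_Q[x\mid C]$. This vector agrees with the fixed values of $C$ and equals $p_j$ on $F(C)$.

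Under $Q$, each of $\sum_jx_j$ and $\sum_jU_jx_j$ has variance at most $n/4$. The same is true of their conditional expectations given the leaf. Call a leaf *typical* if both conditional expectations are within $\sqrt n$ of their means. By Chebyshev's inequality,
$$\sum_{C\text{ typical}}Q(C)\ge\frac12. \tag{6.1}$$

Let $C$ be typical. By (3.2), $\operatorname{err}(y^C)=o(n)$. Put
$$v_j=\min(p_j,1-p_j),\qquad \Phi_C=\sum_{j\in F(C)}v_j,\qquad S_C=\sum_{j\in F(C)}H(v_j).$$
Since $C$ is not $D_C$-feasible, Theorem 4 gives
$$\Phi_C<D_C+\varepsilon n. \tag{6.2}$$
Also, by (3.3),
$$Q(C)=2^{-\kappa_c(b)n+S_C+o(n)}. \tag{6.3}$$

*The number of leaves.* Suppose that all degrees are at most $D$. The ratio $H(v)/v$ is decreasing and $v_j\ge q$. Hence $S_C\le\gamma_1\Phi_C\le\gamma_1(D+\varepsilon n)$. By (6.1) and (6.3), there are at least
$$2^{\kappa_c(b)n-\gamma_1D-\gamma_1\varepsilon n-o(n)}$$
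leaves. As $\varepsilon$ is arbitrary, this proves the lower bound in Theorem 2(2). For $b=0$ we have $\kappa_c(0)=1$, $q=\frac12$ and $\gamma_1=2$. Together with $T_n(D)\ge1$, this gives the lower bound in Theorem 2(1).

*The cost.* Now let the degrees be arbitrary. We claim that every typical leaf, with $f=|F(C)|$, satisfies
$$S_C\le\log_2B(f,D_C)+\log_2(n+1)+nH(2\varepsilon). \tag{6.4}$$
This is trivial for $f=0$. Otherwise put $i=\min(D_C,\lfloor\Phi_C\rfloor)$. By (6.2), $0\le\Phi_C-i\le2\varepsilon n$ for large $n$. Since $H$ is concave and $H(0)=0$, it is subadditive, and
$$S_C\le fH\Big(\frac{\Phi_C}f\Big)\le fH\Big(\frac if\Big)+fH\Big(\frac{\Phi_C-i}f\Big).$$
The first term is at most $\log_2\big((f+1)\binom fi\big)$, and $\binom fi\le B(f,D_C)$. For fixed $a$, the function $fH(a/f)$ is nondecreasing in $f$, so the second term is at most $nH(2\varepsilon)$. This proves (6.4).

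Combining (6.3) and (6.4), we get
$$B(|F(C)|,D_C)\ge Q(C)\,2^{\kappa_c(b)n-nH(2\varepsilon)-o(n)}.$$
Sum over typical leaves, use (6.1), and let $\varepsilon\to0$. This proves the lower bound in Theorem 1.

### 6.2 An upper bound for every branching rule

Fix $D\ge0$. Starting from the whole cube, split each $D$-feasible node on an arbitrary free variable. No single point is feasible, so the process ends in a certificate. Its number of leaves is one more than its number of feasible nodes.

Let $C$ be a feasible node. It has a fractional solution $y$, for which $\operatorname{err}(y)=0$. In particular, the number of ones required among its free variables is an integer between $0$ and $|F(C)|$. Lemma 5.1 then shows that $|F(C)|\ge D$. Since $h_j\ge\gamma_2$, equation (3.3) gives
$$Q(C)\ge2^{-\kappa_c(b)n+\gamma_2D-o(n)}.$$
Nodes of equal depth are disjoint subcubes. So there are at most $n\,2^{\kappa_c(b)n-\gamma_2D+o(n)}$ feasible nodes.

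This proves the upper bound in Theorem 2(2). For $D=0$ each leaf costs one, so it also completes the proof of Theorem 1. ∎

### 6.3 The balanced case

Let $b=0$, so that $\kappa>1$. The bound $T_n(0)\le2^n$ is trivial. For $D\ge2$ put $N=\min(2D-1,n-1)$. Take the complete tree that queries $x_1,\dots,x_{n-N}$, with the weights in their original, unsorted order. We show that w.h.p. none of its $2^{n-N}$ leaves is $D$-feasible.

Fix a leaf. Its weight equation is $\sum_{j>n-N}X_jx_j=\tau$, where
$$\tau=\frac12\Big(\ell+\sum_{j>n-N}X_j+\sum_{j\le n-N}(1-2x_j)X_j\Big).$$
We have $\lfloor N/2\rfloor\le D-1$. By Lemma 5.2, the leaf can be $D$-feasible only if $\tau$ lies in a set of at most $2^N+1$ values. This set is determined by the leaf and the last $N$ weights.

Given $X_2,\dots,X_n$, the number $\tau$ is an injective function of $X_1$. So $\tau$ is exceptional with probability at most $(2^N+1)/M$. A union bound over all leaves and all $N<n$ gives total probability at most $n2^{n+1}/M$, which tends to zero.

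Thus w.h.p. $T_n(D)\le2^{\max(n-2D+1,\,1)}$ for all $D$. This completes the proof of Theorem 2. ∎

**Remark 6.1.** Each of these trees has cost at most $2^{n-N}2^N=2^n$. So for $b=0$, every point of the trade-off in Theorem 2(1) can be attained with the optimal cost exponent of Theorem 1.

## 7. The Degree Without Branching

We now prove Theorem 3. Relabel the weights so that $U_1\le\dots\le U_n$, and write $\theta=\theta(b)$. Let $x^*$ be the sorted partition, with ones in the first $k$ positions. By (3.1),
$$\frac tM-U\cdot x^*=\frac n4-\frac{k^2}{2n}+o(n)=\frac{\theta^2n}2+o(n). \tag{7.1}$$

### 7.1 The lower bound

Let $m=\min(\lfloor\theta n\rfloor,n-k)$. Since $\theta\le(1-b)/2$, we have $m=\theta n+o(n)$. Let $y$ equal $1$ on the first $k-m$ positions, $\frac12$ on the next $2m$, and $0$ on the rest. Then
$$\sum_jy_j=k,\qquad\Phi(y)=m,\qquad U\cdot(y-x^*)=\frac{m^2}{2n}+o(n).$$
By (7.1), $\operatorname{err}(y)=o(n)$. Theorem 4, applied to the whole cube, gives $D_n\ge\theta n-o(n)$.

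### 7.2 The upper bounds

Let $\tilde{\mathbb E}$ be a pseudo-expectation of degree $2r\ge2$ for (2.2). Lemma 5.1 gives $2r\le k$, which is the first upper bound in Theorem 3.

For the second, we condition repeatedly on an extreme variable taking the value opposite to its sorted one. Conditioning is a standard tool for this hierarchy; see [13]. A *literal* is a function $x_j$ or $1-x_j$. The following fact is also standard; compare [1, Lemma 2].

**Lemma 7.1.** *If $G$ is a product of $i\le r$ literals and $\tilde{\mathbb E}[G]=0$, then $\tilde{\mathbb E}[Gg]=0$ for all $g\in V_{2r-i}$.*

*Proof.* Let $|S|\le r-i$. The functions $Gx^S$ and $G(1-x^S)$ lie in $V_r$ and equal their own squares. Their pseudo-expectations are therefore nonnegative, and they sum to zero. Hence $\tilde{\mathbb E}[(Gx^S)^2]=0$. By Cauchy–Schwarz, $\tilde{\mathbb E}[Gx^Sx^T]=0$ whenever $|T|\le r$. Every monomial of degree at most $2r-i$ has the form $x^Sx^T$. ∎

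We proceed in stages $i=0,\dots,r-1$. At stage $i$ we have a product $P$ of $i$ literals, an interval $W=[\alpha,\beta]$ of indices, and values $c_j\in\{0,1\}$ for $j\notin W$, such that
$$\tilde{\mathbb E}[P]>0,\qquad\tilde{\mathbb E}\big[P\,|x_j-c_j|\big]=0\quad(j\notin W). \tag{7.2}$$
Here $|x_j-c_j|$ is a literal. At stage $0$, we take $P=1$ and $W=[1,n]$.

Given (7.2), the vector $y_j=\tilde{\mathbb E}[Px_j]/\tilde{\mathbb E}[P]$ lies in $[0,1]^n$, solves (2.2), and equals $c_j$ outside $W$. So the integer $k'=k-\sum_{j\notin W}c_j$ lies in $[0,|W|]$. Let $\hat x$ equal $c_j$ outside $W$, one on the first $k'$ positions of $W$, and zero on the rest of $W$. Since the weights are sorted,
$$U\cdot\hat x\le U\cdot y=t/M. \tag{7.3}$$
At stage $0$, $\hat x=x^*$.

Let $i\le r-2$. We first shrink $W$ by applying the following rules as long as possible.

- If $y_\beta=0$, remove $\beta$ from $W$ and set $c_\beta=0$.
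- If $y_\alpha=1$, remove $\alpha$ from $W$ and set $c_\alpha=1$.

Both rules preserve (7.2) and leave $\hat x$ unchanged.

Let $A'=0$ be either equation of (2.2) with the values $c_j$ substituted. Lemma 7.1 and the definition of a pseudo-expectation give
$$\tilde{\mathbb E}[PA'g]=0\qquad(g\in V_{2r-i-1}).$$
The substituted system has no Boolean solution. If $\max(k',|W|-k')\le2r-i-1$, then multiplying the identity of Lemma 5.1 by $P$ would give $\tilde{\mathbb E}[P]=0$. Therefore
$$\max(k',|W|-k')\ge2r-i.$$
In particular, $W$ is not empty. Since $y_\beta>0$ and $y_\alpha<1$, we also have $1\le k'\le|W|-1$. There are two cases.

- If $|W|-k'\ge2r-i$, replace $P$ by $Px_\beta$, remove $\beta$ from $W$, and set $c_\beta=1$. In $\hat x$, the one at position $\alpha+k'-1$ moves to position $\beta$, a distance of $|W|-k'$.
- Otherwise $k'\ge2r-i$. Replace $P$ by $P(1-x_\alpha)$, remove $\alpha$ from $W$, and set $c_\alpha=0$. In $\hat x$, the one at position $\alpha$ moves to position $\alpha+k'$, a distance of $k'$.

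In either case the new $P$ has positive pseudo-expectation, and Lemma 7.1 shows that (7.2) holds at stage $i+1$. By (3.1), the quantity $U\cdot\hat x$ has increased by at least $(2r-i)/n-2\varepsilon_n$.

Now apply (7.3) at stage $r-1$. Using (7.1) and $r\le n$, we obtain
$$\frac{\theta^2n}2+o(n)\ge\frac1n\sum_{i=0}^{r-2}(2r-i)=\frac{(r-1)(3r+2)}{2n}.$$
Hence $2r\le2\theta n/\sqrt3+o(n)$. This completes the proof of Theorem 3. ∎

## 8. Open Problems

Theorem 1 is sharp throughout the hard phase, but the constants in Theorems 2 and 3 are known to be sharp only for $b=0$. Does $D_n/n$ converge when $0<b<b_c$, and is the limit $\theta(b)$? The upper bound of Section 7 uses only nonnegativity of the variables left after the last stage, so it may be wasteful. We also do not know the exponent of $T_n(D)$ when $b>0$ and $D$ is a small constant multiple of $n$.

Our certificates branch on single variables. Differencing algorithms branch instead on whether two weights lie in the same subset. Does Theorem 1 remain true for such trees, or for branching on general integer linear forms?

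Finally, we have studied only proofs that no perfect partition exists. Where perfect partitions are plentiful, a search may stop at the first one. Our results do not decide the question, raised in [3], of whether one can then be found in polynomial time.
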